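# Sharp Generalization Bounds and Sign Pattern Counts for Tucker Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nickel and Tresp bounded the generalization error of Tucker factorizations of binary tensors by counting sign patterns. We give sharp estimates for both the error and the count. For $N$ uniformly sampled entries, the worst-case expected generalization gap is at most $\sqrt{H/(2N)}+O(\sqrt{P/N})$, where $P$ is the number of parameters after rescaling and $H/P$ is the entropy of their distribution over the core and the factors. The order of this bound is optimal for all sizes and all ranks at least two. When $H/P\to\infty$, its leading constant is optimal too, and we obtain the exact limiting learning curve of the best completion algorithm. We also determine the logarithm of the number of sign patterns up to a factor $1+o(1)$ whenever the ranks are small relative to the sizes, uniformly in the order.

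**Keywords:** Tucker Decomposition, Tensor Completion, Generalization Error Bounds, Sign Patterns.

## 1 Introduction

A low-rank tensor model predicts the missing facts of a relational data set from a small number of observed ones. Its usefulness depends on how far the error on the whole tensor can exceed the error on the sample. Nickel and Tresp [16] bounded this gap for Tucker models of binary tensors. They combined a union bound over sign patterns with Warren's estimate [22] for the number of such patterns. Khavari and Rabusseau [13] later bounded the VC dimension of general tensor networks. For a Tucker model of order $m$ with $\mathrm{var}$ parameters, their result and standard VC theory give a gap of $O(\sqrt{\mathrm{var}\log(m+1)/N})$ from $N$ observations.

Neither result tells us how large the gap is. A VC dimension, even if known exactly, describes the least favourable sampling distribution, and only up to constant factors. In the setting of [16] the distribution is fixed: single entries are drawn uniformly. The number of sign patterns is also left undetermined, since the lower bound stated in [16] fails already for third-order tensors (see section 3.3).

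In this paper we address both problems. We first prove a generalization bound with an explicit leading constant, together with matching lower bounds under uniform sampling. We then compute the limiting error of the best possible algorithm, and extend the upper bound to real-valued losses and targets. Next, we find the leading term of the logarithm of the number of sign patterns, allowing the order and the ranks to grow. Finally, we use these two-sided estimates to quantify the cost of ignoring structure.

## 2 Theory and Methods

This section introduces the model and the known results that we use. We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants, which may change from line to line.

### 2.1 Tensor Factorizations

Let $\mathcal G=[n_1]\times\dots\times[n_m]$ with $m\ge2$. A tensor $\mathbf X\in\mathbb R^{\mathcal G}$ has n-rank at most $\boldsymbol r=(r_1,\dots,r_m)$ if, for every $k$, its mode-$k$ fibers span a space of dimension at most $r_k$. Equivalently, it has a Tucker decomposition

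$$x_{\boldsymbol i}=\sum_{j_1,\dots,j_m}w_{j_1,\dots,j_m}\prod_{k=1}^m(u_{k,i_k})_{j_k}\tag{1}$$

with a core $\mathbf W\in\mathbb R^{r_1\times\dots\times r_m}$ and rows $u_{k,i}\in\mathbb R^{r_k}$. Let $\mathcal X_{\boldsymbol r}$ be the class of these tensors, and put

$$M=\prod_kn_k,\qquad R=\prod_kr_k,\qquad \mathrm{var}=R+\sum_kn_kr_k .$$

We call $(\boldsymbol n,\boldsymbol r)$ a *format* if

$$2\le r_k\le\min\{n_k,R/r_k\}\quad\text{for all }k.\tag{2}$$

A rank above the upper limit can be lowered without changing the class. The lower limit excludes modes of rank one, which merely multiply slices by scalars.

**Definition 1 (Parameter Entropy).** *Let $p_0=R-1$ and $p_k=n_k(r_k-1)$ for $k\in[m]$. Define*

$$P=\sum_{k=0}^mp_k,\qquad H=\sum_{k=0}^mp_k\log\frac P{p_k},\qquad h=\frac HP .$$

The numbers $p_k$ count the parameters left after rescaling the core and each row. We have $P\le\mathrm{var}\le2P$ and $0<h\le\log(m+1)$.

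**Definition 2 (Sign Patterns).** *Let $\mathcal S=\{\operatorname{sgn}\mathbf X:\mathbf X\in\mathcal X_{\boldsymbol r}\}\subseteq\{-1,0,1\}^{\mathcal G}$, and let $\mathcal S^\pm$ consist of the patterns in $\mathcal S$ without zeros. Let $\Pi(t)$ be the largest number of restrictions of $\mathcal S$ to a set of at most $t$ entries. The correlation of two patterns is $\langle s,s'\rangle=M^{-1}\sum_{\boldsymbol i}s_{\boldsymbol i}s'_{\boldsymbol i}$.*

### 2.2 Tools from Geometry and Probability

We use the inequalities of McDiarmid and Sudakov–Fernique and Gaussian concentration [4]. We also use Hoeffding's bound on moment generating functions, which holds with and without replacement [12]. Four further results are needed.

**Fact 1 (Multihomogeneous Bézout bound [15]).** Consider a square polynomial system whose variables form blocks of sizes $q_k$. Suppose equation $i$ has degree at most $d_{ik}$ in block $k$. Then the number of isolated complex solutions is at most the coefficient of $\prod_kt_k^{q_k}$ in $\prod_i\sum_kd_{ik}t_k$.

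**Fact 2 (Zuev; see [2, Lemma 2.2]).** A finite arrangement of real hyperplanes has at least as many regions as intersection subspaces.

**Fact 3 ([20, Theorem 2.1]).** Let $\mathcal F$ be a finite class of functions with $|f|\le1$ and $\mathbb Ef^2<\sigma^2<1$. Put
$$J=\sup_Q\int_0^\sigma\sqrt{1+\log\mathcal N(u,\mathcal F,L_2(Q))}\,du,$$
where $\mathcal N$ is the covering number and $Q$ ranges over finitely supported distributions. For $N$ independent observations, the expected largest deviation of an empirical mean from its expectation is at most $C\big(J/\sqrt N+J^2/(\sigma^2N)\big)$.

**Fact 4 ([11]).** Suppose a binary class has at most $K$ patterns on any $N+1$ points. Then some predictor, given $N$ independent labelled examples, has expected error at most $\lceil\frac12\log_2K\rceil/(N+1)$ for every target in the class. This is the one-inclusion bound, combined with the fact that $v$ vertices of a Boolean cube span at most $\frac12v\log_2v$ edges.

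## 3 Sharp Generalization Bounds for Low-Rank Factorizations

We work in the setting of [16]. A target $\mathbf Y$ is observed on a sample $\Omega$ of $N$ independent uniform elements of $\mathcal G$. For a loss $\Delta$, the true and empirical discrepancies are

$$\mathcal D(\mathbf X,\mathbf Y)=\frac1M\sum_{\boldsymbol i\in\mathcal G}\Delta(x_{\boldsymbol i},y_{\boldsymbol i}),\qquad \mathcal D_\Omega(\mathbf X,\mathbf Y)=\frac1N\sum_{\boldsymbol i\in\Omega}\Delta(x_{\boldsymbol i},y_{\boldsymbol i}).$$

Sections 3.1 and 3.2 derive the error bounds from properties of sign patterns, which are proved afterwards. The upper bounds use the estimate

$$\log\Pi(t)\le H+P\log(41t/P)\qquad(t\ge P)\tag{3}$$

from section 3.3. The lower bounds use the nearly uncorrelated patterns constructed in section 3.4.

### 3.1 Bounds for the Zero-One Loss

Let $\Delta(x,y)=1$ if $\operatorname{sgn}x\ne y$, and $\Delta(x,y)=0$ otherwise. The worst-case expected gap is

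$$\Gamma(N)=\max_{\mathbf Y\in\{\pm1\}^{\mathcal G}}\mathbb E\sup_{\mathbf X\in\mathcal X_{\boldsymbol r}}\big(\mathcal D(\mathbf X,\mathbf Y)-\mathcal D_\Omega(\mathbf X,\mathbf Y)\big).$$

**Theorem 1 (Generalization Gap).** *For every format and every $N\ge1$,*

$$\Gamma(N)\le\sqrt{\frac H{2N}}+C\sqrt{\frac PN},\tag{4}$$

$$\Gamma(N)\ge\sqrt{\frac H{2N}}-C\sqrt{\frac PN}-C\Big(\frac HN\Big)^{2/3},\tag{5}$$

$$\Gamma(N)\ge c\min\Big\{1,\sqrt{\frac{H+P}N}\Big\}.\tag{6}$$

*Moreover, for every binary $\mathbf Y$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\forall\mathbf X\in\mathcal X_{\boldsymbol r}:\quad\mathcal D(\mathbf X,\mathbf Y)\le\mathcal D_\Omega(\mathbf X,\mathbf Y)+\frac{\sqrt H+C\sqrt P+\sqrt{\log(1/\delta)}}{\sqrt{2N}}.\tag{7}$$

Thus (6) always gives the order of $\Gamma(N)$. If $h\to\infty$ and $N/H\to\infty$, then $\Gamma(N)=(1+o(1))\sqrt{H/(2N)}$.

*Proof of (4) and (7).* Put $g=h+2$. We will use the inequality

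$$\sqrt{H+CP\log g}\le\sqrt H+C'\sqrt P,\tag{8}$$

where $C'$ depends only on $C$. It is clear for $h\le1$, and for $h>1$ it follows from $\sqrt{a+b}\le\sqrt a+b/(2\sqrt a)$. The bound (4) is trivial for $N\le P$.

Suppose $P<N\le g^2P$. Following Devroye [7], draw a second sample $\Omega'$ of size $\lceil g\rceil N$. Jensen's inequality gives

$$\mathbb E\sup(\mathcal D-\mathcal D_\Omega)\le\mathbb E\sup(\mathcal D_{\Omega'}-\mathcal D_\Omega)=\Big(1+\frac1{\lceil g\rceil}\Big)\mathbb E\sup(\mathcal D_{\Omega\cup\Omega'}-\mathcal D_\Omega),$$

where the pooled sample is counted with multiplicity. Given the pooled sample, $\Omega$ is drawn from it without replacement. By (3), the supremum involves $K$ loss vectors with $\log K\le H+CP\log g$. Each deviation has moment generating function at most $e^{\lambda^2/(8N)}$, so their expected maximum is at most $\sqrt{\log K/(2N)}$. Now (8) and $\sqrt H/g\le\sqrt P$ give (4).

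Suppose $N>g^2P$. We first bound packing numbers by Dudley's sampling argument [8]. Let $K$ loss functions disagree pairwise with probability greater than $\epsilon\in(0,1]$ under some distribution. With positive probability, $P+\lceil2\epsilon^{-1}\log K\rceil$ draws distinguish all of them. By (3), the number $x=(\log K)/P$ satisfies

$$x\le h+\log\big(82(1+x)/\epsilon\big).$$

Since $\log(1+x)\le1+x/2$, we get $x\le2h+C\log(e/\epsilon)$. Substituting this into the right-hand side yields

$$\log K\le H+CP\log(g/\epsilon).\tag{9}$$

Take a maximal such family for the uniform distribution and $\epsilon=1/g$. By (8) and (9), its expected largest deviation is at most $\sqrt{H/(2N)}+C\sqrt{P/N}$.

It remains to treat the differences between a loss function and its nearest member of this family. They are bounded by $1$ and have second moment at most $1/g$. Covering each of the two terms at radius $u/2$ and using (9) shows that $\log\mathcal N(u,\cdot,L_2(Q))\le CP(g+\log(1/u))$ for every $Q$. In Fact 3, with $\sigma^2=3/(2g)$, we therefore have $J\le C\sqrt P$. The differences contribute at most $C(\sqrt{P/N}+gP/N)\le2C\sqrt{P/N}$. This proves (4).

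Changing one observation changes the supremum by at most $1/N$, so (7) follows from McDiarmid's inequality. □

For the lower bounds, let $\mu_K$ be the expected maximum of $K\ge2$ independent standard Gaussians. Recall that $\mu_K\ge c\sqrt{\log K}$ and $\sqrt{2\log K}-C\le\mu_K\le\sqrt{2\log K}$.

**Lemma 1.** *If $\mathcal S^\pm$ contains $K+1\ge3$ patterns whose pairwise correlations have absolute value at most $\eta\le1/4$, then*

$$\Gamma(N)\ge\frac{\sqrt{1-2\eta}\;\mu_K}{2\sqrt N}-C\Big(\frac{\log K}N\Big)^{2/3}.$$

*Proof.* We may assume $N\ge\log K$, since otherwise the right-hand side is negative. Use one pattern as the target $y$, and call the others $s^1,\dots,s^K$. For a uniform entry $\boldsymbol i$, define the centered vector $\xi\in[-2,2]^K$ by $\xi_a=y_{\boldsymbol i}s^a_{\boldsymbol i}-\langle y,s^a\rangle$. Let $T$ be the sum of $N$ independent copies of $\xi/\sqrt N$. The gap of $s^a$ is $T_a/(2\sqrt N)$.

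Let $\gamma$ be a centered Gaussian vector with the covariance of $\xi$. For $a\ne b$,

$$\operatorname{Var}(\gamma_a-\gamma_b)\ge2-2\eta-4\eta^2\ge2(1-2\eta).$$

The Sudakov–Fernique inequality gives $\mathbb E\max_a\gamma_a\ge\sqrt{1-2\eta}\,\mu_K$.

We compare $T$ with $\gamma$ by Lindeberg replacement for a smoothed maximum, as in [5]. For $0<\beta\le\sqrt N$, let $F(w)=\beta^{-1}\log\sum_ae^{\beta w_a}$. Then $0\le F(w)-\max_aw_a\le\beta^{-1}\log K$.

Fix $w$, let $\zeta$ be a copy of $\xi$ or of $\gamma$, and let $\pi(t)$ be the probability vector proportional to $(e^{\beta(w_a+t\zeta_a)})_a$. The third derivative of $t\mapsto F(w+t\zeta)$ is $\beta^2$ times the third central moment of the coordinates of $\zeta$ under $\pi(t)$. Its absolute value is thus at most

$$8\beta^2\sum_a\pi_a(t)|\zeta_a|^3\le8\beta^2\sum_a\pi_a(0)|\zeta_a|^3e^{t\beta(\zeta_a-\bar\zeta)},\qquad\bar\zeta=\sum_b\pi_b(0)\zeta_b,$$

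where we applied Jensen's inequality to the normalizing sum. The variables $\zeta_a$ and $\bar\zeta$ are either bounded by $2$ or centered Gaussians of variance at most $1$. For $0\le t\le N^{-1/2}$, the expectation of the last expression is hence at most $C\beta^2$.

Replace the $N$ summands of $T$ by Gaussian ones, one at a time. The first two moments agree, so Taylor's formula gives $|\mathbb EF(T)-\mathbb EF(\gamma)|\le C\beta^2/\sqrt N$. With $\beta=(\sqrt N\log K)^{1/3}$, the expected maxima of $T$ and $\gamma$ differ by at most $C(\log K)^{2/3}N^{-1/6}$. Dividing by $2\sqrt N$ proves the lemma. □

*Proof of (5) and (6).* Let $h_0$ be a sufficiently large absolute constant. For $h<h_0$, inequality (5) is trivial if $C$ is large. For $h\ge h_0$, Lemma 5 with $\lambda=1$ provides patterns with $\eta=10/h$ and, after discarding some if necessary,

$$H-CP\log h\le\log K\le H.$$

Then $\sqrt{1-2\eta}\,\mu_K\ge\sqrt{2H}-C\sqrt P$, and Lemma 1 gives (5).

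For (6), suppose first that $H+P$ exceeds a sufficiently large constant. There is then a family with $\eta\le1/4$ and $c(H+P)\le\log K\le H+P$. For $h\ge h_0$ we take the family just used. For $h<h_0$ we use Lemma 6 and $\max_kp_k\ge e^{-h}P$. Lemma 1 now proves (6) for $N\ge C(H+P)$. The function $\Gamma$ is nonincreasing, because an empirical mean is the average of its leave-one-out means. This covers smaller $N$.

If $H+P$ is bounded, choose $\mathbf Y$ with between one third and two thirds of its entries positive. The two constant tensors $\pm1$ give an expected gap equal to the mean absolute deviation of a binomial proportion, which is at least $c/\sqrt N$. □

The same quantity $H$ governs arbitrary completion algorithms, including those whose output has high rank. Let

$$\mathcal E(N)=\inf_{\hat{\mathbf Y}}\max_{\mathbf Y\in\mathcal S^\pm}\mathbb E\,\mathcal D(\hat{\mathbf Y},\mathbf Y),$$

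where $\hat{\mathbf Y}\in\{\pm1\}^{\mathcal G}$ is any randomized function of the observed positions and labels.

**Theorem 2 (Optimal Learning Curve).** *Along any sequence of formats and sample sizes with $h\to\infty$ and $(N\log2)/H\to\alpha\in(0,\infty)$,*

$$\mathcal E(N)\to\frac12\min\Big\{1,\frac1\alpha\Big\}.$$

In particular, prediction better than chance becomes possible at $(1+o(1))H/\log2$ entries.

*Proof.* Guessing has error $1/2$. By (3), $\log\Pi(N+1)\le(1+o(1))H$, so Fact 4 gives error at most $1/(2\alpha)+o(1)$.

For the converse, fix $0<\lambda<\min\{1,1/\alpha\}$. Take $\mathcal A$ and $\mathcal Y$ from Lemma 5, and draw $\mathbf Y$ uniformly from $\mathcal Y$. With probability $1-o(1)$, the number $t$ of observations in $\mathcal A$ satisfies $t\log2\le(\lambda\alpha+o(1))H$. Condition on such positions and on the randomness of the algorithm. The labels outside $\mathcal A$ are fixed, so at most $2^t$ outputs are possible.

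Fix one output $\hat y$, and suppose that $j$ members $s\in\mathcal Y$ satisfy $\langle1_{\mathcal A}\hat y,s\rangle\ge\sqrt{11/h}$. Summing over them and applying Cauchy–Schwarz gives $11j^2/h\le j+10j^2/h$, so $j\le h$. The actual output therefore reaches this correlation with $\mathbf Y$ with probability at most $h2^t/|\mathcal Y|=o(1)$. Otherwise its error is at least $\frac12(\lambda-\sqrt{11/h})$. Letting $\lambda$ increase to $\min\{1,1/\alpha\}$ completes the proof. □

### 3.2 Bounds for Real-Valued Losses

A real-valued loss depends on the scale of the rows, so all parameters must be counted. Let $\bar H$ be defined like $H$, with block sizes $R,n_1r_1,\dots,n_mr_m$ and their sum $\mathrm{var}$.

**Corollary 1.** *Let $\mathbf Y$ be any real tensor. Suppose that $\Delta$ takes values in $[0,b]$ and that every sublevel set of $\Delta(\cdot,y)$ is an interval. With probability at least $1-\delta$,*

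$$\forall\mathbf X\in\mathcal X_{\boldsymbol r}:\quad\mathcal D(\mathbf X,\mathbf Y)\le\mathcal D_\Omega(\mathbf X,\mathbf Y)+b\,\frac{\sqrt{\bar H}+C\sqrt{\mathrm{var}}+\sqrt{\log(1/\delta)}}{\sqrt{2N}}.$$

This covers bounded monotone losses and the truncated squared loss.

*Proof.* Write $\Delta=\int_0^b1[\Delta>\tau]\,d\tau$. For fixed $\tau$, the indicator at an entry is determined by comparing $x_{\boldsymbol i}$ with at most two thresholds. Lemma 2 below, applied to $2t$ polynomials, shows that these indicators satisfy (3) with $\bar H$ and $\mathrm{var}$ in place of $H$ and $P$. The proof of (4) used nothing else about the class. Integrate the resulting bound over $\tau$ and apply McDiarmid's inequality. □

### 3.3 The Number of Sign Patterns

We start with a version of Warren's bound that respects the blocks of variables. The proof uses the classical method of counting critical points.

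**Lemma 2.** *Let $f_1,\dots,f_t$ be real polynomials in blocks of variables of positive sizes $p_0,\dots,p_m$ with sum $P$. If each has degree at most one in each block, then the number of their sign vectors in $\{-1,0,1\}^t$ is at most*

$$\binom{4t+P}P\frac{P!}{\prod_kp_k!}\le\prod_k\Big(\frac{e(4t+P)}{p_k}\Big)^{p_k}.$$

*Proof.* Choose one witness point for each sign vector. Let $\theta>0$ be smaller than every nonzero value $|f_i|$ at a witness. For each $i$, choose levels

$$-\theta<\theta_{i1}<\theta_{i2}<0<\theta_{i3}<\theta_{i4}<\theta.$$

By Sard's theorem we can arrange that, for every $I\subseteq[t]$ and every selection of one level $\theta_i$ for each $i\in I$, the vector $(\theta_i)_{i\in I}$ is a regular value of $(f_i)_{i\in I}$. The corresponding level set $Z$ is then empty or a manifold of dimension $P-|I|$. Again by Sard's theorem, choose a common regular value $z^*$ of the finitely many maps

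$$Z\times\mathbb R^I\to\mathbb R^P,\qquad(z,\lambda)\mapsto z-\sum_{i\in I}\lambda_i\nabla f_i(z).$$

Replace the conditions $f_i<0$, $f_i=0$ and $f_i>0$ by $f_i\le\theta_{i1}$, $\theta_{i2}\le f_i\le\theta_{i3}$ and $f_i\ge\theta_{i4}$, respectively. The sign vectors now correspond to disjoint nonempty closed sets. In each set, take a point nearest to $z^*$. With $I$ its set of active constraints, this point solves the Lagrange system

$$f_i(z)=\theta_i\quad(i\in I),\qquad z-\sum_{i\in I}\lambda_i\nabla f_i(z)=z^*.$$

The two regularity conditions make the Jacobian of this square system invertible at every real solution. Each real solution is therefore an isolated complex solution. For $|I|=j$, Fact 1 bounds their number by the coefficient of $\tau^j\prod_kt_k^{p_k}$ in $(\sum_kt_k)^j(\tau+\sum_kt_k)^P$, which is $\binom PjP!/\prod_kp_k!$.

There are at most $\binom{4t}j$ systems with $|I|=j$, and $\sum_j\binom{4t}j\binom Pj=\binom{4t+P}P$. The final inequality follows from $p!\ge(p/e)^p$. □

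**Lemma 3 (Upper Bound).** *Inequality (3) holds for every format.*

*Proof.* After a generic change of basis in each $\mathbb R^{r_k}$, every nonzero row in (1) has a nonzero first coordinate, and a nonzero core has a nonzero first entry. Factor out these numbers. Their signs, with sign zero for a vanishing row or core, can be chosen in at most $3^{1+\sum_kn_k}\le3^P$ ways. The remaining entries are polynomials as in Lemma 2, with the block sizes of Definition 1. For $t\ge P$ we obtain $\Pi(t)\le\prod_k(15et/p_k)^{p_k}$, and $15e<41$. □

We turn to lower bounds. The bound stated in [16, Lemma 4] cannot be used. For $m=3$, $n_k=n$ and $r_k=2$, it asserts $\log|\mathcal S|\ge n^2\log n$, whereas the upper bound is $O(n\log n)$. Its proof treats the columns of an unfolding as freely variable, although they are coupled through the other factors.

The difficulty is that tensor products of generic vectors are far from general position: any $r_k+1$ of them along a mode-$k$ fiber are dependent. We construct many large sets that avoid all such dependencies.

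In the following definition and lemma we allow any $m\ge1$ and any ranks $r_k\ge2$, without assuming (2). Fix vectors $u_{k,i}\in\mathbb R^{r_k}$, $i\in[a_k]$, whose coordinates are algebraically independent over $\mathbb Q$. For $x\in\prod_k[a_k]$, put $v_x=\bigotimes_ku_{k,x_k}$. Minors are integer polynomials in these coordinates. Hence linear independence can be proved by exhibiting it for one specialization of the $u_{k,i}$.

**Definition 3 (Free Set).** *A subset $I$ of the grid $\prod_k[a_k]$ is free if, for every grid point $x$, the vectors indexed by $I\cup\{x\}$ are linearly independent.*

The span of a free set contains no further $v_x$. Distinct free sets therefore have distinct spans.

**Lemma 4 (Many Free Sets).** *Let $L\ge2$, let $a_k\ge8Lr_k$ for all $k$, and put $A=\prod_ka_k$. For $2\le d\le R$, the number of free sets with fewer than $d$ elements is at least*

$$\Big(\frac A{d\,(8L)^m}\Big)^{(1-1/L)(d-1)}.$$

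*Proof.* A *colouring* assigns to each index of mode $k$ an element of $[r_k]$. It defines a specialization that sends each $u_{k,i}$ to the corresponding standard basis vector. Points with distinct colour tuples are thus independent.

*Step 1: matchings.* Suppose $|I|\le R-1$ and any two points of $I$ differ in every coordinate. We claim that $I$ is free. It suffices to consider $x\notin I$.

Give all coordinates of $x$ colour $1$. If $y\in I$ agrees with $x$ somewhere, give its other coordinates colour $2$. The sets of modes where these points agree with $x$ are nonempty, proper and disjoint. So their colour tuples differ from each other and from that of $x$. The remaining points of $I$ share no index with any other point of $I\cup\{x\}$. They can be given distinct unused tuples, since $|I|+1\le R$. This proves the claim.

*Step 2: gluing.* Split the modes into two groups, so that the grid is $G\times G'$, and colour the modes of $G'$. We claim that $I$ is free under the following conditions.

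1. For each colour tuple, the points of $I$ whose second component has that tuple have distinct first components, and these form a free set in $G$.
2. For each $y\in G$, the slice $\{y':(y,y')\in I\}$ is free in $G'$.

Fix a point $(x,x')$, and let $V$ be the tensor product of the line $\mathbb Rv_x$ with the whole space belonging to $G'$. By condition 2, the points of $I\cup\{(x,x')\}$ with first component $x$ give independent vectors in $V$.

It remains to show that the other points are independent modulo $V$. This again amounts to the nonvanishing of a minor, so we may specialize the vectors of $G'$ by the colouring. The quotient by $V$ is then a direct sum over colour tuples. In each summand the vectors are independent by condition 1. This proves the claim.

*Step 3: boxes.* Order the modes so that $r_1\ge\dots\ge r_m$. Let $j$ be the first index with $r_1\cdots r_j\ge L$, or let $j=m$ if there is none. Put $t=r_1\cdots r_j$. Then $t\le Lr_k$ for all $k\le j$.

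Label the indices of each mode $k\le j$ by $[t-1]\times\{0,1\}$, and those of each mode $k>j$ by $[r_k]\times\{0,1\}$, as evenly as possible. Each label is used at least $a_k/(4Lr_k)$ times. For $k>j$, the first part of the label serves as the colour.

For each tuple $(c_0,c_{j+1},\dots,c_m)\in[t-1]\times\prod_{k>j}[r_k]$, define a *box*, with the convention $c_{m+1}=0$. It consists of the points $x$ such that

- $x_k$ has label $(c_0,\ c_{j+1}\bmod2)$ for $k\le j$;
- $x_k$ has label $(c_k,\ c_{k+1}\bmod2)$ for $k>j$.

There are $B=(1-1/t)R$ boxes. They are disjoint, and each has at least $w=A/(R(4L)^m)$ points.

Let $I$ be obtained by choosing at most one point from each box. We show that $I$ is free. First, we prove by downward induction on $k>j$ that every slice of $I$ with fixed $x_1,\dots,x_{k-1}$ is free in the modes $k,\dots,m$.

The fixed coordinates determine $c_0,c_{j+1},\dots,c_{k-1}$ and the parity of $c_k$. For given $c_{k+1},\dots,c_m$, the slice therefore has at most $\lceil r_k/2\rceil\le r_k-1$ points, and their $k$-th coordinates are distinct. These coordinates form a free set in the single mode $k$. This settles $k=m$, and Step 2 gives the induction step.

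Finally, for given $c_{j+1},\dots,c_m$, the set $I$ has at most $t-1$ points, and any two of them differ in each of the first $j$ coordinates. By Step 1, their projections to these modes form a free set. If $j=m$ we are done. Otherwise Step 2 shows that $I$ is free.

*Step 4: counting.* Let $s=\min\{d-1,B\}$. Either $j=m$ and $B=R-1$, or $t\ge L$. In both cases $s\ge(1-1/L)(d-1)$. Since $B\ge R/2$, the number of free sets of size $s$ is at least

$$\binom Bsw^s\ge\Big(\frac{Bw}s\Big)^s\ge\Big(\frac A{d\,(8L)^m}\Big)^s.$$

The last base is at least $1$, so the lemma follows. □

We now return to formats satisfying (2).

**Theorem 3 (Number of Sign Patterns).** *Let $\kappa=\min_kn_k/r_k$ and*

$$\Phi=(R-1)\log\frac M{R-1}+\sum_{k=1}^mn_k(r_k-1)\log\frac M{n_k(r_k-1)}.$$

*For every format in which $\kappa$ exceeds an absolute constant,*

$$\Big(1-C\frac{\log\log\kappa}{\log\kappa}\Big)\Phi\le\log|\mathcal S^\pm|\le\log|\mathcal S|\le\Phi+P\log41\le\Big(1+\frac C{\log\kappa}\Big)\Phi.$$

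*Proof.* By (2), $M/p_k\ge\kappa^{m-1}$ for $k=0,\dots,m$. Hence $M\ge P$ and $\Phi\ge P\log\kappa$. The upper bounds follow from (3) with $t=M$.

For the lower bound, put $L=\log\kappa$ and $a_k=\lceil n_k/L\rceil$. For large $\kappa$ we have $a_k\ge8Lr_k$. Call the first $a_k$ rows of mode $k$ *anchors*, and give all anchors algebraically independent coordinates. The entries whose indices are all anchors are linear forms in $\mathbf W$, with normals $v_x$. Fact 2 and Lemma 4 with $d=R$ bound the number of regions of this arrangement from below.

In each region, fix one core $\mathbf W$ with the following property. For every $k$, the unfolding $W_{(k)}:\mathbb R^{R/r_k}\to\mathbb R^{r_k}$ preserves the independence of every independent family of at most $r_k$ anchor products from the other modes. Such a core exists, because the property excludes only finitely many proper algebraic subsets.

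Consider a row of mode $k$ that is not an anchor. The entries that combine it with anchors of all other modes are linear forms in this row. Their normals are the images under $W_{(k)}$ of the anchor products. By the choice of $\mathbf W$, these normals are nonzero, and free sets of size less than $r_k$ still have distinct spans. Fact 2 and Lemma 4, applied to the other $m-1$ modes with $d=r_k\le R/r_k$, bound the number of regions available to this row.

Choose a region for the core, and then a region for each remaining row. Different choices give different strict signs on the entries with at most one index outside the anchors. A small perturbation of the parameters preserves these signs and makes all other entries nonzero. Consequently,

$$\log|\mathcal S^\pm|\ge\Big(1-\frac1L\Big)\Big[p_0\log\frac M{R(8L^2)^m}+\sum_{k=1}^m(n_k-a_k)(r_k-1)\log\frac M{n_kr_k(8L^2)^{m-1}}\Big].$$

Here $n_k-a_k\ge(1-2/L)n_k$. The logarithm belonging to block $k$ is at least $\log(M/p_k)-\log2-m\log(8L^2)$. Since $\log(M/p_k)\ge mL/2$, this is at least $(1-C\log L/L)\log(M/p_k)$. Summing over $k$ completes the proof. □

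### 3.4 Nearly Uncorrelated Sign Patterns

Patterns that differ in only a few entries are indistinguishable on a small sample. The lower bounds of section 3.1 therefore need patterns that are far apart. In the following construction a few modes select threshold tests, and the remaining modes multiply their outcomes.

**Lemma 5.** *Let $h$ exceed a sufficiently large absolute constant, and let $10/h<\lambda\le1$. There are a set $\mathcal A\subseteq\mathcal G$ with $\lambda\le|\mathcal A|/M\le\lambda+1/h$ and a family $\mathcal Y\subseteq\mathcal S^\pm$ with*

$$\log|\mathcal Y|\ge H-CP\log h$$

*such that all members equal $+1$ outside $\mathcal A$, and distinct members satisfy $|\langle1_{\mathcal A}s,s'\rangle|\le10/h$.*

*Proof.* Since $h\le\log(m+1)$, we may assume that $m$ is large.

*Step 1: the roles of the modes.* The *selector modes* are two modes of largest rank, together with the $\lceil20\log m\rceil$ other modes of smallest $p_k$. The latter have $p_k\le2P/m$. The *data modes* are the remaining modes with $p_k\ge P/m^2$, and we denote their set by $\mathcal K$. The function $x\log(P/x)$ increases on $(0,P/e]$ and is at most $P/e$. The core and the modes outside $\mathcal K$ thus contribute at most $3P/e+CP(\log m)^2/m$ to $H$, so

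$$\sum_{k\in\mathcal K}p_k\log(P/p_k)\ge H-2P.\tag{10}$$

*Step 2: parameters and tests.* For $k\in\mathcal K$, let $q_k=\lceil P/p_k\rceil$. Then $q_k\le m^2$ and $p_kq_k\le2P$. Consider integer arrays $z=(z_{k,i,j})$ indexed by $k\in\mathcal K$, $i\in[n_k]$ and $j\in[r_k-1]$. We require $1\le z_{k,i,j}\le q_k$ for odd $i$, and $q_k<z_{k,i,j}\le2q_k$ for even $i$.

By (10), there are at least $e^{H-2P}$ arrays. An $\ell_1$-ball of radius $8H$ around an array contains at most $2^P\binom{\lfloor8H\rfloor+P}P\le(2e(8h+1))^P$ of them. Greedy selection gives at least $e^{H-CP\log h}$ arrays at pairwise distance at least $8H$.

A *test* for mode $k$ is a pair $(j,t)\in[r_k-1]\times[2q_k]$. Its outcome on row $i$ is the sign of $z_{k,i,j}-t+\frac12$. For two arrays $z,z'$, let $d_k(j,t)$ be the fraction of rows on which the outcomes differ. Only rows of one parity can differ, so $d_k\le2/3$. Exactly $|z_{k,i,j}-z'_{k,i,j}|$ thresholds separate two given values. Hence the average of $d_k$ over all tests is

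$$\frac{\|z_k-z'_k\|_1}{2p_kq_k}\ge\frac{\|z_k-z_k'\|_1}{4P}.\tag{11}$$

*Step 3: selecting the tests.* Let $\bar r$ be the second largest rank, counted with multiplicity. Choose a prime $\ell\in[2m^2\bar r,4m^2\bar r]$. Each data mode has at most $\ell$ tests. We can therefore choose a map $\psi_k$ from $\mathbb F_\ell$ to its tests under which each test has at least half its uniform probability. A *seed* $\omega\in\mathbb F_\ell^2$ selects the test $\psi_k(\omega_1+k\omega_2)$ in mode $k$. Since $\ell>m$, a uniform seed selects pairwise independent tests.

Colour the indices of each selector mode $k$ by $[r_k]$, as evenly as possible. Each colour occupies a fraction at most $\min\{2/r_k,2/3\}$ of the indices. Under the uniform distribution on $\mathcal G$, each tuple of selector colours thus has mass at most

$$(2/\bar r)^2(2/3)^{20\log m}\le\ell^{-2}\le1/h.$$

Assign these tuples one by one to a seed of currently least total mass. In the end each seed has mass at most $2/\ell^2$. Let $\mathcal A$ be a union of classes of colour tuples with total mass in $[\lambda,\lambda+1/h]$.

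*Step 4: the tensors.* For an array $z$, put $x_{\boldsymbol i}=1$ outside $\mathcal A$. For $\boldsymbol i\in\mathcal A$, put

$$x_{\boldsymbol i}=\prod_{k\in\mathcal K}\Big(z_{k,i_k,j_k}-t_k+\frac12\Big),$$

where $(j_k,t_k)$ are the tests selected by the seed of the colour tuple of $\boldsymbol i$. No entry is zero. The fibers of a selector mode are constant on its $r_k$ colour classes. The fibers of a data mode lie in the span of the constant vector and the $r_k-1$ vectors $z_{k,\cdot,j}$. All other fibers are constant. Hence $\mathbf X\in\mathcal X_{\boldsymbol r}$.

Let $s,s'$ be the sign patterns of two selected arrays. Fix the selector indices of an entry in $\mathcal A$, and average $ss'$ over the other indices. The result is $\prod_{k\in\mathcal K}(1-2d_k)$, with each $d_k$ evaluated at the selected test. Since $d_k\le2/3$, we have $|1-2d_k|\le1-d_k$. The absolute value of the product is thus at most $e^{-Z}$, where $Z=\sum_kd_k$.

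Under a uniform seed, (11) gives $\bar Z:=\mathbb EZ\ge\|z-z'\|_1/(8P)\ge h$. Pairwise independence gives $\operatorname{Var}Z\le\bar Z$. By Chebyshev's inequality,

$$\mathbb Ee^{-Z}\le4/\bar Z+e^{-\bar Z/2}\le5/h.$$

The actual mass of each seed is at most twice its uniform mass, so $|\langle1_{\mathcal A}s,s'\rangle|\le10/h$. In particular $s\ne s'$, because $\lambda>10/h$. □

When $h$ is bounded, one block holds a constant share of the parameters, and a linear subspace of the model suffices.

**Lemma 6.** *For every format and every $k\in\{0,\dots,m\}$, the set $\mathcal S^\pm$ contains at least $\lfloor e^{cp_k}\rfloor$ patterns whose pairwise correlations have absolute value at most $1/4$.*

*Proof.* We choose auxiliary ranks $r'_l$. For $k=0$, let $\boldsymbol r'=\boldsymbol r$. For $k\ge1$, let $r'_k=n_k$, and choose $1\le r'_l\le r_l$ for $l\ne k$ with $r_k/2\le\prod_{l\ne k}r'_l\le r_k$. This is possible by (2), since raising one rank by one at most doubles the product. In both cases $d=\prod_lr'_l\ge p_k/2$.

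In each mode take a unit-norm tight frame, that is, $n_l$ unit vectors $u_{l,i}\in\mathbb R^{r'_l}$ with $n_l^{-1}\sum_iu_{l,i}u_{l,i}^T=I/r'_l$. Such frames exist whenever $n_l\ge r_l'$ [10]. Their tensor products $v_{\boldsymbol i}$ form a unit-norm tight frame in $\mathbb R^d$. Every tensor with entries $x_{\boldsymbol i}=w^Tv_{\boldsymbol i}$ belongs to $\mathcal X_{\boldsymbol r}$, because for $k\ge1$ its mode-$k$ rank is at most $\prod_{l\ne k}r'_l$.

Let $w$ be standard Gaussian, and fix $s\in\{\pm1\}^{\mathcal G}$. Let $\phi$ equal $-1$ on $(-\infty,-1/8]$ and $1$ on $[0,\infty)$, and be linear in between. Then

$$\langle s,\operatorname{sgn}\mathbf X\rangle\le M^{-1}\sum_{\boldsymbol i}\phi(s_{\boldsymbol i}x_{\boldsymbol i}).$$

The right-hand side has mean at most $1/8$, and by the frame identity it is $16/\sqrt d$-Lipschitz in $w$. Gaussian concentration and symmetry give $\Pr(|\langle s,\operatorname{sgn}\mathbf X\rangle|>1/4)\le2e^{-cd}$. A union bound over the pairs among $\lfloor e^{cd/2}\rfloor$ independent draws proves the lemma. □

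## 4 The Effect of Structure

### 4.1 Comparable Tensors

Nickel and Tresp compare a Tucker model with the *understructured* model obtained by merging two modes, so that their sizes and their ranks multiply. Their analysis compares two upper bounds. With matching lower bounds we can compare the models themselves.

**Corollary 2.** *Fix $m\ge4$ and $r\ge2$, and let $n_k=n$ and $r_k=r$ for all $k$. Let $\mathcal S^-$ be the set of sign patterns after merging two modes. As $n\to\infty$,*

$$\log|\mathcal S|\sim m(m-1)(r-1)\,n\log n,\qquad\log|\mathcal S^-|\sim(m-2)(r^2-1)\,n^2\log n.$$

*For large $n$ and $0<\epsilon\le c$, the least $N$ with $\Gamma(N)\le\epsilon$ is, up to absolute constant factors, $mnr\log m/\epsilon^2$ for the original model and $n^2r^2/\epsilon^2$ for the merged one.*

*Proof.* Both models satisfy (2), and Theorem 3 gives the counts. In the original model, $P\sim mn(r-1)$ and $h\to\log m$. In the merged model, $P\sim n^2(r^2-1)$ and $h\to0$. Now apply (4) and (6). □

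### 4.2 Discussion

Consider equal sizes and ranks with $n\ge r^m$ and $m\to\infty$, at a fixed confidence level. The following table lists $2N\varepsilon^2$, where $\varepsilon$ is the bound on the gap.

| Bound | $2N\varepsilon^2$ |
|---|---|
| Nickel and Tresp [16] | $(1+o(1))\,m^2nr\log n$ |
| Khavari and Rabusseau [13], with the optimal VC inequality | $O(mnr\log m)$ |
| Theorem 1 | $(1+o(1))\,mn(r-1)\log m$ |

By (5), the last line is attained under uniform sampling once $N/H\to\infty$. If instead $n$ and $r$ are fixed and $m$ grows, the core dominates and $h\to0$. The gap then has order $\min\{1,\sqrt{r^m/N}\}$, with no logarithmic factor.

For fixed order and equal fixed ranks, Theorem 3 lowers the exponent in the sign pattern bound of [16] by the factor $(r-1)/r$, and no further reduction of the leading term is possible. At rank two the exponent is halved.

The two sharp constants concern different regimes. Theorem 3 requires only $\kappa\to\infty$, and so applies at every fixed order. The constants in Theorems 1 and 2 are identified when $h\to\infty$, which requires growing order and long modes. For bounded $h$, we determine the gap only up to an absolute constant factor.

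## 5 Related Work

The sign pattern approach to completion is due to Srebro, Alon and Jaakkola [19], and Nickel and Tresp [16] extended it to Tucker models. The closest later work is that of Khavari and Rabusseau [13], who give upper and lower bounds on the VC dimension and pseudo-dimension of tensor networks. Rates for binary tensors have also been obtained under CP rank or norm constraints and assumptions on the observation model [9,14,21]. We are not aware of earlier results that identify the leading constants of Theorems 1 and 2, or that of Theorem 3 for growing ranks and order.

Several of our techniques have clear precedents. Bounds that take blocks of variables into account were studied by Basu and Rizzie [3]. Fixing a small set of points and placing the others independently in the resulting cells is a standard device for counting configurations [1]. Sauermann [17] used it to prove that Warren-type bounds are essentially tight for algebraically defined graph classes of fixed dimension. Counting regions through sets whose span contains no further vector is Zuev's method, which Baldi and Vershynin [2] extended to polynomial threshold functions on the Boolean cube. Lemma 4 supplies such sets for generic product grids by an explicit construction.

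Large second samples have been used to sharpen constants in VC bounds [7,18]. Combining many threshold functions is known to produce an extra logarithm in the VC dimension for specially chosen point sets [6]. Lemma 5 produces the corresponding entropy term, with its exact coefficient, on the uniform grid.

## 6 Conclusion

We determined the order of the generalization gap of Tucker models under uniform sampling for every format. When the parameters are spread over many blocks, we also obtained its leading constant and the limiting optimal learning curve. For low-rank formats of any order, we found the leading term of the logarithm of the number of sign patterns. It remains open to find the constant of the gap at fixed order, and to count sign patterns with the same precision when ranks are proportional to sizes. Our lower bounds use unconstrained cores, so models such as CP and RESCAL call for separate constructions.
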